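# The Limits of Momentum under Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum is tuned for speed near a minimizer, yet it is run on losses that are not convex. We determine how fast a gradient method with fixed coefficients and any finite memory can be near a minimizer with curvature in $[\mu,L]$, if it must drive the gradient to zero on every lower-bounded function with curvature in $[-\ell,L]$. The best convergence factor is $1-\Theta(\min\{\sqrt{\mu/L},\mu/\ell\})$. For $\ell\ge\sqrt{8\mu L}$ it equals $1-(4+o(1))(\mu/L+\mu/\ell)$, and it is attained by heavy ball with a gradient-difference correction. The same order is optimal on strongly star-convex functions, where line search is known to give acceleration. Up to logarithms, it is also optimal among time-varying schedules whose gradients stay polynomially bounded.

## 1 Introduction

Momentum methods are the standard tool for the training problem
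$$\min_{x\in\mathbb R^d} f(x).\tag{1.1}$$
Suppose that the Hessian at a minimizer has eigenvalues in $[\mu,L]$, and let $\kappa=L/\mu$. Momentum improves the local convergence factor from $1-\Theta(1/\kappa)$ to $1-\Theta(1/\sqrt\kappa)$ [13]. This helps only if the same coefficients also bring the iterates close to the minimizer.

For strongly convex functions the two requirements are compatible. Heavy ball cannot meet both [3, 6, 8], but Nesterov's method does [10], and $C^2$-Momentum converges globally with local factor about $1-\sqrt{2/\kappa}$ [19]. For nonconvex functions, the known guarantees come with restrictions. Some limit the step size or the momentum [21, 24]. Some assume that the negative curvature is $O(\sqrt{\mu L})$ [4, 5]. Others add function-value tests [9], line searches [7] or random coefficients [20]. To our knowledge it has been open whether such restrictions are necessary, or whether a better recursion, perhaps with a long memory, can be both accelerated and reliable on smooth nonconvex losses.

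Our answer rests on two observations. First, a fast method takes long steps on a gentle slope, and negative curvature allows a function to regain between two iterates all the height that the gradients say was lost. Second, a small multiple of the difference of successive gradients makes this the only obstruction that matters.

With $-\ell$ denoting the lower bound on the curvature, our contributions are the following.

1. We show that the exact threshold for the effective step size of a fixed-coefficient method is $2/L+2/\ell$, whatever its memory.
2. We find the optimal local rate, including its leading constant when $\ell\ge\sqrt{8\mu L}$. The accelerated rate is attainable if and only if $\ell=O(\sqrt{\mu L})$.
3. We prove the same limit, up to an absolute constant, on strongly star-convex functions.
4. We extend the limit for weakly convex functions, up to logarithms, to all stable methods with prescribed time-varying coefficients.

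**Outline.** Section 2 defines the methods and discusses related works. Section 3 states the results. Section 4 applies them to Nesterov's method, and Section 5 concludes.

## 2 Stationary Momentum Methods

Throughout, $\mu>0$, $\kappa=L/\mu\ge18$, $0<\ell\le L$, and
$$\tau:=\frac2L+\frac2\ell .$$
Let $\mathcal W$ be the class of $C^2$ functions, in any finite dimension, that are bounded below and satisfy $-\ell I\preceq\nabla^2f\preceq LI$. Let $\mathcal S\subset\mathcal W$ consist of the *$\mu$-strongly star-convex* functions. These have a stationary point $x^*$ such that
$$f(x^*)\ge f(x)+\langle\nabla f(x),x^*-x\rangle+\tfrac\mu2\|x-x^*\|^2\quad\text{for all }x.\tag{2.1}$$
Integrating (2.1) along rays gives $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$. Hence $\nabla^2f(x^*)\succeq\mu I$ and $\|\nabla f(x)\|\ge\mu\|x-x^*\|$. Condition (2.1) also implies the Polyak–Łojasiewicz (PL) inequality with constant $\mu$.

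A *stationary method* [1, 8] with memory $n$ is a recursion with real coefficients,
$$x_t=\sum_{i=1}^na_ix_{t-i}-\sum_{i=1}^nb_ig_{t-i}\quad(t\ge1),\qquad g_t=\nabla f(x_t)\quad(t\ge0).\tag{2.2}$$
It starts from rest: $x_t=x_0$ and $g_t=0$ for $t<0$. The memory and coefficients may depend on $\mu,L,\ell$. Put
$$A(w)=1-\sum_ia_iw^i,\qquad B(w)=\sum_ib_iw^i .$$
We require $A(1)=0$, so that minimizers are fixed points, and $b_1\neq0$, so that the newest gradient is used. We take $A$ and $B$ coprime, since a common factor does not affect the iterates.

On $f(x)=\lambda x^2/2$ we have $x_t=p_t(\lambda)x_0$, where $p_t$ is a polynomial of degree exactly $t$ and
$$\sum_{t\ge0}p_t(\lambda)w^t=\frac{A(w)}{(1-w)(A(w)+\lambda B(w))}.$$
The *local factor* $\rho$ is the least number such that $A+\lambda B$ has no zero in $|w|<1/\rho$ for any $\lambda\in[\mu,L]$. It is the worst asymptotic convergence factor on these quadratics, and we consider only stationary methods with $\rho<1$. If the iterates on a $C^2$ function converge to a minimizer with Hessian spectrum in $[\mu,L]$, linearization gives $\limsup_t\|x_t-x^*\|^{1/t}\le\rho$ [11, Theorem 10.1.4].

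A method is *safe* if $\nabla f(x_t)\to0$ for every $f\in\mathcal W$ and every $x_0$. Its *effective step size* is
$$\eta:=-B(1)/A'(1),$$
with $\eta=\infty$ if $A'(1)=0$. It is the speed of steady motion under a constant unit gradient.

Our positive results use heavy ball with a gradient-difference correction:
$$x_{t+1}=x_t+\beta(x_t-x_{t-1})-\alpha g_t-\gamma(g_t-g_{t-1}).\tag{2.3}$$
Here $\eta=\alpha/(1-\beta)$.

**Related works.** The family (2.3) is well known [8], and its last term is a discrete form of Hessian-driven damping [16]. Our tuning has $\gamma\approx\alpha/2$. Pasechnyuk-Vilensky and Takáč [12] identify this ratio as the boundary between acceleration and divergence on strongly convex functions.

The local rate is optimized subject to global convergence in [19] for strongly convex functions and in [22] for sector-bounded gradients. Both papers work within a three-parameter family. The closest positive results are those of Gupta and Wojtowytsch [4] and Hermant et al. [5]. They accelerate Nesterov's method under conditions like (2.1) when $\ell=O(\sqrt{\mu L})$. We prove that no stationary method can dispense with this restriction.

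Yue, Fang and Lin [23] rule out acceleration on PL functions by an oracle lower bound. No such bound can hold on $\mathcal S$, where line search achieves $\tilde O(\sqrt\kappa)$ complexity for every $\ell\le L$ [7].

Several tools in our proofs come from earlier work. Rotating trajectories serve as counterexamples in [3, 12]. Interpolating prescribed gradients along a line is a classical device [2]. Viewing the local rate as a gain-margin problem for an analytic function follows [18].

## 3 Optimal Rates under Negative Curvature

All proofs are given in Appendix A.

### 3.1 The Largest Safe Step Size

We use the interpolation inequality of [15, 17] in the following form.

**Lemma 3.1.** *For $f\in\mathcal W$, let $z(x)=x-\nabla f(x)/L$ and $\varphi(x)=f(x)-\|\nabla f(x)\|^2/(2L)$. Then $\varphi\ge\inf f$, and for all $x,x'$,*
$$\varphi(x)-\varphi(x')\le\langle\nabla f(x),z(x)-z(x')\rangle+\tfrac1\tau\|z(x)-z(x')\|^2 .$$

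**Proposition 3.2.** *Every safe stationary method has $|\eta|\le\tau$. If $|\eta|>\tau$, safety fails on a $C^\infty$ function of two variables.*

**Proposition 3.3.** *Consider (2.3) with $\alpha>0$, $L\gamma\le\beta<1$ and $\eta\ge2/L$. Suppose that*
$$\varepsilon_1:=\frac1{\eta L}-\frac1{\tau L}>0,\qquad\varepsilon_2:=1-\beta+L\gamma-\frac{L\alpha}2>0 .$$
*Then the method is safe. Explicitly, for every $f\in\mathcal W$,*
$$\sum_{t\ge0}\|\nabla f(x_t)\|^2\le\Big(\frac1{2\varepsilon_1}+\frac4{\varepsilon_2}\Big)L\,\big(f(x_0)-\inf f\big).$$

These conditions can be met for every $\eta\in[2/L,\tau)$ (see Section 4), so the threshold $\tau$ is exact.

### 3.2 The Optimal Local Rate

Let $\rho^*$ be the infimum of $\rho$ over all safe stationary methods of all memories. Define
$$\omega:=\min\big\{2\tau\mu,\ \sqrt{2/\kappa}\big\},\qquad r:=\frac1{1+\omega}.$$

**Proposition 3.4.** *We have*
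$$\frac{\omega}{1+\omega}\le1-\rho^*\le\min\Big\{\frac{2\tau\mu\,\kappa}{\kappa-1},\ \frac2{\sqrt\kappa+1}\Big\}.$$
*The left bound is attained by (2.3) with*
$$\alpha=\frac{(1-r)^2}\mu,\qquad\gamma=\frac{\kappa r^2\alpha}{2(\kappa-1)},\qquad\beta=r^2+\mu\gamma.\tag{3.1}$$
*This tuning satisfies $\sum_t\|\nabla f(x_t)\|^2\le\kappa^2L(f(x_0)-\inf f)$ on $\mathcal W$.*

Note that $2\tau\mu=4\mu/L+4\mu/\ell$, which is at most $4/\kappa+\sqrt{2/\kappa}$ when $\ell\ge\sqrt{8\mu L}$. This gives the following corollary.

**Corollary 3.5.** *With absolute implied constants, $1-\rho^*=\Theta(\min\{\sqrt{\mu/L},\mu/\ell\})$. As $\kappa\to\infty$, uniformly for $\sqrt{8\mu L}\le\ell\le L$,*
$$1-\rho^*=(4+o(1))\Big(\frac\mu L+\frac\mu\ell\Big).$$
*In particular, safety on all $L$-smooth functions $(\ell=L)$ gives $\rho^*=1-(8+o(1))/\kappa$.*

### 3.3 Strongly Star-Convex Functions

The function behind Proposition 3.2 has many local minima. The next result shows that the limit persists when the minimizer is the only stationary point and every negative gradient points toward it at an acute angle.

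**Proposition 3.6.** *Suppose that a stationary method has $1-\rho>10^7\mu/\ell$. Then there are a $C^\infty$ function in $\mathcal S$ on $\mathbb R^3$ and a starting point for which $\|x_t\|$ grows exponentially.*

The class $\mathcal S$ contains the quadratics with curvature in $[\mu,L]$, and safety implies $x_t\to x^*$ on $\mathcal S$. Also, $1-\rho\le2/(\sqrt\kappa+1)$ holds for every stationary method, by (A.3). Propositions 3.4 and 3.6 therefore yield the following.

**Corollary 3.7.** *Over all stationary methods,*
$$\inf_{\rm methods}\ \sup_{f\in\mathcal S,\ x_0}\ \limsup_{t\to\infty}\|x_t-x^*\|^{1/t}=1-\Theta\Big(\min\Big\{\sqrt{\frac\mu L},\frac\mu\ell\Big\}\Big).$$

For $\ell=L$, stationary methods thus need order $\kappa$ iterations per digit of accuracy, whereas line search needs $\tilde O(\sqrt\kappa)$ [7].

### 3.4 Time-Varying Coefficients

Now consider any $N$-step method
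$$x_t=x_0-\sum_{s<t}k_{t,s}\nabla f(x_s),\qquad1\le t\le N,\tag{3.2}$$
whose real coefficients are chosen in advance and may depend on $N,\mu,L,\ell$. This covers momentum schedules, cyclic step sizes and scheduled restarts. We again write $x_t=p_t(\lambda)x_0$ on $\lambda x^2/2$. For $M\ge1$, call the method *$M$-stable* if
$$\|\nabla f(x_t)\|^2\le ML\,(f(x_0)-\inf f)\quad\text{for all }f\in\mathcal W,\ \text{all }x_0\text{ and all }t\le N.$$

**Proposition 3.8.** *There is an absolute constant $C$ such that, for every $M$-stable method, the error $\epsilon_N=\max_{\lambda\in[\mu,L]}|p_N(\lambda)|$ satisfies*
$$\log\frac1{\epsilon_N}\le C\log(M\kappa)\Big(1+N\,\frac\mu\ell\,\log\kappa\Big).$$

The tuning (3.1) is $\kappa^2$-stable. Hence schedules with polynomially bounded $M$ can improve its asymptotic exponent by at most a factor $O(\log^2\kappa)$.

## 4 An Example: Nesterov's Method

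Nesterov's method with step size $1/L$ is
$$z_t=x_t-g_t/L,\qquad x_{t+1}=z_t+\beta(z_t-z_{t-1}),\qquad z_{-1}=x_0 .$$
It is (2.3) with $\alpha=1/L$ and $\gamma=\beta/L$, so $\eta=1/(L(1-\beta))$ and $\varepsilon_2=1/2$. For $1/2\le\beta<1$, Propositions 3.2 and 3.3 show that it is safe if $\beta<\beta^*$ and unsafe if $\beta>\beta^*$, where
$$\beta^*=\frac12\Big(1+\frac L{L+\ell}\Big).$$
This exceeds the sufficient bound $\sqrt{L/(L+\ell)}$ of [21], which also covers composite problems. For $\ell=L$ the threshold is $3/4$.

The failure can be seen by hand. Take $L=\ell=1$ and $\beta=0.9$, and suppose that every gradient equals $1$. Then $x_t-x_{t+1}=10(1-0.9^{t+2})$, which exceeds $4$ for $t\ge3$. On an interval of length $4$, a $1$-Lipschitz derivative can go from $1$ to $-1$ and back, with integral zero. The iterates can therefore see slope $1$ forever on a bounded function.

## 5 Conclusion

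We determined the best local rate of stationary methods that converge under negative curvature. Full acceleration survives exactly when $\ell=O(\sqrt{\mu L})$. Beyond $\sqrt{8\mu L}$, one momentum term and one gradient difference are optimal to leading order. Neither star-convexity nor a polynomially stable schedule removes the limit.

Some gaps remain. For $\ell<\sqrt{8\mu L}$, our bounds determine the leading constant only within a factor $\sqrt2$. The constant in Proposition 3.6 is not optimized. Proposition 3.8 assumes stability at every query point and on all of $\mathcal W$, and we have not proved its analogue on $\mathcal S$.

## A Proofs in Section 3

Polynomials in $w$ act on sequences by the shift $(wu)_t=u_{t-1}$, so (2.2) reads $Ax+Bg=0$.

### A.1 Proof of Lemma 3.1

**Proof.** Smoothness gives $f(y)\le\varphi(x')+\frac L2\|y-z(x')\|^2$ for all $y$. Taking $y=z(x')$ shows $\varphi\ge\inf f$.

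Let $g=\nabla f(x)$ and $v=x-z(x')$. Since $f(x+e)\ge f(x)+\langle g,e\rangle-\frac\ell2\|e\|^2$ for all $e$,
$$f(x)-\varphi(x')\le\min_e\Big\{\tfrac L2\|v+e\|^2+\tfrac\ell2\|e\|^2-\langle g,e\rangle\Big\}=\tfrac L2\|v\|^2-\frac{\|Lv-g\|^2}{2(L+\ell)} .$$
Substitute $v=z(x)-z(x')+g/L$ and use $\frac L2-\frac{L^2}{2(L+\ell)}=\frac1\tau$. ∎

### A.2 Proof of Proposition 3.2

We first show that one extra coordinate suffices to reach a given trajectory from rest.

**Lemma A.1.** *Let $f\in C^\infty(\mathbb R^d)$ be bounded below, with all Hessian eigenvalues in a compact subinterval of $(-\ell,L)$. Suppose that $(\bar x_t,\bar g_t)_{t\in\mathbb Z}$ satisfies $A\bar x+B\bar g=0$, and that $\bar g_t=\nabla f(\bar x_t)$ for all large $t$. Then there are a $C^\infty$ function $F\in\mathcal W$ on $\mathbb R^{d+1}$ and a run from rest whose iterates and gradients have first components $\bar x_t$ and $\bar g_t$ for all large $t$. If $f\in\mathcal S$ with $x^*=0$, then $F$ can be taken in $\mathcal S$.*

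**Proof.** Choose real polynomials $U,V$ with $UA+VB=1$, and put $\bar u=U\bar g-V\bar x$. Then $A\bar u=\bar g$ and $-B\bar u=\bar x$. Let $u_t=\bar u_t$ for $t\ge0$ and $u_t=0$ otherwise, and set $g=Au$, $x=-Bu$. These sequences satisfy $Ax+Bg=0$, start from rest at $x_0=0$, and equal $(\bar x_t,\bar g_t)$ for $t\ge n$. Fix $T$ such that $g_t=\nabla f(x_t)$ for all $t\ge T$.

The polynomials $p_t$ have distinct degrees. We can therefore pick $\lambda\in(\mu,L)$ for which the numbers $p_t(\lambda)$, $t\geq0$, are distinct and nonzero. They tend to zero because $\rho<1$. So for some $\varepsilon>0$, each $p_t(\lambda)$ with $t<T$ is more than $2\varepsilon$ away from $0$ and from every other $p_s(\lambda)$.

Let $\chi$ be smooth, supported in the unit ball of $\mathbb R^{d+1}$, and equal to $1$ near $0$. For $R>0$ write $Z=(x,y)$ and $Z_t=(x_t,Rp_t(\lambda))$, and define
$$F(Z)=f(x)+\tfrac\lambda2y^2+\Psi(Z),\qquad\Psi(Z)=\sum_{0\le t<T}\chi\Big(\frac{Z-Z_t}{\varepsilon R}\Big)\langle g_t-\nabla f(x_t),x-x_t\rangle .$$
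The $t$-th summand vanishes near every $Z_s$ with $s\ne t$. Hence $\nabla F(Z_t)=(g_t,\lambda Rp_t(\lambda))$ for all $t\ge0$, and $(Z_t)$ is the run from $Z_0$.

As $R\to\infty$, we have $|\Psi|=O(R)$, $\|\nabla\Psi\|=O(1)$ and $\|\nabla^2\Psi\|=O(1/R)$ uniformly. Thus $F\in\mathcal W$ for large $R$.

On the support of $\Psi$ we have $\|Z\|=O(R)$ and $|y|\ge\varepsilon R$. There $\Psi$ changes (2.1) by $O(R)$, while the term $\lambda y^2/2$ provides slack at least $(\lambda-\mu)\varepsilon^2R^2/2$. This proves the last claim. ∎

**Proof of Proposition 3.2.** Suppose that $\tau<\tau_1<\tau_2<|\eta|$, and put $\bar g_t=1$. If $\eta$ is finite, $\bar x_t=-\eta t$ solves $A\bar x+B\bar g=0$. Otherwise $A$ has a zero of order $k\ge2$ at $1$. Since $B(1)\neq0$, a nonzero multiple of $t^k$ is then a solution.

In both cases $\bar x_t$ is eventually monotone with gaps at least $\tau_2$. We can therefore partition $\mathbb R$ into intervals with lengths in $[\tau_2,2\tau_2]$ whose endpoints include $\bar x_t$ for all large $t$.

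The tent function on $[0,1]$ with slopes $\ell\tau_1$ and $-L\tau_1$ has area $\tau_1/\tau>1$. Shrinking it slightly, mollifying and scaling down gives $\chi\in C_c^\infty(0,1)$ with
$$\int\chi=1,\qquad-L\tau_1\le\chi'\le\ell\tau_1 .$$
On each interval $[y,y+D]$ of the partition, set $f'(x)=1-\chi((x-y)/D)$. The integral of $f'$ over each interval is zero, so $f$ is bounded. Moreover $f''\in[-\ell\tau_1/\tau_2,L\tau_1/\tau_2]$, and $f'=1$ at every endpoint. Lemma A.1 gives a run whose gradients do not tend to zero. ∎

### A.3 Proof of Proposition 3.3

**Proof.** Put $a=L\alpha$, $c=\beta-L\gamma\in[0,1)$ and $k=(1-\beta)/a=1/(\eta L)\le1/2$. For (2.3),
$$A=(1-w)(1-\beta w),\qquad A+LB=aw+(1-w)(1-cw).$$
Let $u_t=\beta u_{t-1}+g_t$, with $u_t=0$ for $t<0$, and let $v_t=u_t-u_{t-1}$. Then $x_t-x_{t-1}=-(Bu)_t$. Set $z_t=x_t-g_t/L$ and $e_t=L(z_{t-1}-z_t)$, so that $e=(A+LB)u$. Together with $g_t=v_t+(1-\beta)u_{t-1}$, this gives
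$$e_t=au_{t-1}+v_t-cv_{t-1},\qquad g_t=ke_t+(1-k)v_t+kc\,v_{t-1}.\tag{A.1}$$

Define
$$G_t:=\langle g_t,e_t\rangle-\frac{\|e_t\|^2}{\tau L}=\varepsilon_1\|e_t\|^2+\langle e_t,(1-k)v_t+kc\,v_{t-1}\rangle .$$
Lemma 3.1 gives $G_t\le L(\varphi(x_{t-1})-\varphi(x_t))$ for $t\ge1$. Also $G_0\le\|g_0\|^2$, because $e_0=g_0$. Let $\Delta=f(x_0)-\inf f$, and let all sums run over $0\le t\le T$. Then
$$\sum G_t\le L\Delta+\tfrac12\|g_0\|^2\le2L\Delta .$$

Write $D=\sum\|v_t\|^2$. Telescoping gives
$$\sum\langle u_{t-1},v_t\rangle=\tfrac12\|u_T\|^2-\tfrac12D\ge-\tfrac12D,\qquad\sum\langle u_{t-1},v_{t-1}\rangle\ge0 .$$
Since $c(1-2k)\ge0$, the Cauchy–Schwarz inequality gives
$$\sum\langle v_t-cv_{t-1},(1-k)v_t+kc\,v_{t-1}\rangle\ge\big(1-k-kc^2-c(1-2k)\big)D=(1-c)(1-k+kc)D .$$
By (A.1), these three estimates imply
$$\sum\langle e_t,(1-k)v_t+kc\,v_{t-1}\rangle\ge(1-k)\Big(1-c-\frac a2\Big)D\ge\frac{\varepsilon_2}2D .$$
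Therefore $\varepsilon_1\sum\|e_t\|^2+\frac{\varepsilon_2}2D\le2L\Delta$.

Again by (A.1), $(\sum\|g_t\|^2)^{1/2}\le\frac12(\sum\|e_t\|^2)^{1/2}+D^{1/2}$. Cauchy–Schwarz now yields
$$\sum\|g_t\|^2\le\Big(\frac1{4\varepsilon_1}+\frac2{\varepsilon_2}\Big)2L\Delta .$$
Let $T\to\infty$. ∎

### A.4 Proof of Proposition 3.4

**Proof.** (1) *The bound for all safe methods.* For any stationary method, the function
$$h(w)=\frac{A(w)+\mu B(w)}{A(w)+LB(w)}\tag{A.2}$$
is holomorphic in $|w|<1/\rho$, with $h(0)=1$ and $h(1)=1/\kappa$. It omits $(-\infty,0]$, because $h(w)=-y\le0$ would make $w$ a zero of $A+\lambda B$ with $\lambda=(\mu+yL)/(1+y)\in[\mu,L]$. So $H=\sqrt h$ has positive real part, and Harnack's inequality gives
$$|h(w)|\ge\Big(\frac{1-\rho|w|}{1+\rho|w|}\Big)^2,\qquad\text{hence}\qquad1-\rho\le\frac2{\sqrt\kappa+1}.\tag{A.3}$$

The Schwarz–Pick lemma at $w=1$ gives $|H'(1)|\le2\rho H(1)/(1-\rho^2)$. Since $A(1)=0$,
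$$\frac{2H'(1)}{H(1)}=\frac{h'(1)}{h(1)}=-\frac1\eta\Big(\frac1\mu-\frac1L\Big).$$
A safe method has $|\eta|\le\tau$ by Proposition 3.2. Therefore
$$2(1-\rho)\le\frac{1-\rho^2}\rho\le\frac{4\tau\mu\,\kappa}{\kappa-1}.$$

(2) *Safety of (3.1).* Put $\delta=1-r=\omega r$. Since $\kappa\ge18$ and $\tau L\ge4$, we have $r\ge3/4$ and $\kappa\omega\ge6$, so $\kappa\delta\ge4$. In the notation of A.3,
$$a=\kappa\delta^2\le2r^2,\qquad c=r^2(1-a/2)\in[0,r^2],\qquad\varepsilon_2=(1-r^2)(1-a/2)\ge\delta^2\ge16/\kappa^2 .$$
Next, $1-\beta=2\delta r+\delta^2-\mu\gamma$ and $0\le\mu\gamma\le\frac23\delta^2$. As $1/\eta=\mu(1-\beta)/\delta^2$, we obtain
$$\frac1\tau+\frac\mu3\le\frac{2\mu}\omega+\frac\mu3\le\frac1\eta\le\frac{2\mu}\delta\le\frac L2 .$$
Thus $\eta\ge2/L$ and $\varepsilon_1\ge1/(3\kappa)$. Proposition 3.3 applies, with constant at most $3\kappa/2+\kappa^2/4\le\kappa^2$. The polynomials $A,B$ are coprime because $\gamma/(\alpha+\gamma)<1/2<\beta$.

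(3) *The local factor of (3.1).* The characteristic polynomial at curvature $\lambda$ is
$$P_\lambda(\zeta)=\zeta^2-(1+\beta-\lambda\alpha-\lambda\gamma)\zeta+\beta-\lambda\gamma .$$
Its roots lie in $|\zeta|\le r$ if and only if $P_\lambda(\pm r)\ge0$ and $P_\lambda(0)\le r^2$. These conditions are affine in $\lambda$, so it suffices to check the endpoints. We have $P_\mu=(\zeta-r)^2$. Since $\delta\le a\le1+r$, we also have
$$P_L(r)=ar-\delta(r-c)\ge0,\qquad P_L(-r)=(1+r)(r+c)-ar\ge0,\qquad P_L(0)=c\le r^2 .$$
Hence $\rho=r$. ∎

### A.5 Proof of Proposition 3.6

**Proof.** Put $s_0=10^7\mu/\ell<1-\rho$. Then $\kappa>10^7$, and (A.3) gives $s_0<10^{-3}$. We find an expanding spiral that solves the recursion, and then fit a function in $\mathcal S$ to it.

(1) *The spiral.* Using the principal branch, define
$$\Omega=\{\sigma+\mathrm i\theta:\ |\theta|^{3/2}\le\sigma\le10^{-3}\},\qquad J(s)=s+4s^{3/2},$$
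$$\Phi_c(s)=A(e^{-s})+(\mu-cJ(s))B(e^{-s}),\qquad0\le c\le\bar c:=8\mu/s_0=8\cdot10^{-7}\ell .$$
With $h$ from (A.2), the zeros of $\Phi_c$ in $\Omega$ are exactly the zeros of
$$(L-\mu+cJ(s))\,h(e^{-s})-cJ(s).\tag{A.4}$$

The function $\operatorname{Re}H(e^{-s})$ is positive and harmonic on $\operatorname{Re}s>-s_0$. Harnack's inequality on this half-plane gives $H(e^{-s_0})\le2H(1)$, that is, $h(e^{-s_0})\le4/\kappa$. For $c=\bar c$, the expression (A.4) is positive at $s=0$. At $s=s_0$ it is at most $4\mu-8\mu(1-4/\kappa)<0$. So $\Phi_{\bar c}$ has a real zero in $\Omega$, whereas $\Phi_0$ has no zero there.

By compactness there is a least $c\in(0,\bar c]$ for which $\Phi_c$ has a zero $s\in\Omega$. We exclude three locations.

- The zero is not $0$, since $\Phi_c(0)=\mu B(1)\ne0$.
- It is not an interior point. Otherwise Hurwitz's theorem would give a zero for a slightly smaller $c$.
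- It is not on the side $\sigma=10^{-3}$. There $|J|\le0.02$, so (A.4) would force $|h(e^{-s})|<10^{-7}$. But (A.3) gives $|h(e^{-s})|\ge\tanh^2(\sigma/2)>2\cdot10^{-7}$.

After conjugating if necessary, $s=\sigma+\mathrm i\theta$ with $\sigma=\theta^{3/2}$ and $0<\theta\le10^{-2}$. Set $\lambda=\mu-cJ(s)$ and identify $\mathbb R^2$ with $\mathbb C$. Then
$$\bar x_t=e^{st},\qquad\bar g_t=\lambda e^{st}$$
satisfy $A\bar x+B\bar g=0$. Since $\arg s\in[\frac\pi2-0.1,\frac\pi2]$ and $\theta\le|s|\le1.01\theta$, we have $\operatorname{Re}s^{3/2}\le-\theta^{3/2}/2$. It follows that
$$\operatorname{Re}\lambda-\mu\ge c\,\theta^{3/2},\qquad|\lambda-\mu|\le2c\,\theta.\tag{A.5}$$

(2) *The function.* Let $K$ be an integer nearest to $2\pi/\theta$, and put
$$\nu=\frac{2\pi-K\theta}\sigma,\qquad E=\frac{\operatorname{Im}\lambda}K,\qquad a=\operatorname{Re}\lambda-E\nu .$$
Then $6/\theta\le K\le7/\theta$, $|\nu|\le\theta^{-1/2}/2$ and $|E|\le c\theta^2/3$.

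Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes near $-\infty$, equals $1$ on $[0,\infty)$, and has $|\chi'|,|\chi''|\le1$. For $x=e^{u+\mathrm i\vartheta}$ define
$$f(x)=|x|^2\Big(\frac a2+\psi(u,\vartheta)\Big),\qquad\psi(u,\vartheta)=E\chi(u)\sin(K\vartheta+\nu u),$$
and set $f(0)=0$. This function is $C^\infty$, because it equals $a|x|^2/2$ near $0$. At $\bar x_t$ with $t\ge0$, the argument of the sine is $2\pi t$. Hence
$$\nabla f(\bar x_t)=(a+E\nu+\mathrm iEK)\,\bar x_t=\lambda\bar x_t=\bar g_t .$$

Condition (2.1) with $x^*=0$ reads $(a-\mu)/2+\psi+\psi_u\ge0$. We have $|\psi+\psi_u|\le|E|(2+|\nu|)$, so the condition follows from
$$|E|(4+3|\nu|)\le\tfrac13c\theta^2\cdot2\theta^{-1/2}\le\operatorname{Re}\lambda-\mu,$$
which holds by (A.5). These bounds also give $\mu\le a\le\mu+c$.

In the polar orthonormal frame,
$$\nabla^2f-aI=\begin{pmatrix}2\psi+3\psi_u+\psi_{uu}&\psi_\vartheta+\psi_{u\vartheta}\\ \psi_\vartheta+\psi_{u\vartheta}&2\psi+\psi_u+\psi_{\vartheta\vartheta}\end{pmatrix}.$$
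Since $1+|\nu|\le K/100$, both absolute row sums are at most $2|E|K^2=2K|\operatorname{Im}\lambda|\le28c$. The Hessian eigenvalues therefore lie in $[\mu-28c,\mu+29c]\subset(-\ell,L)$.

Thus $f\in\mathcal S$, and Lemma A.1 applies. Finally, $|\bar x_t|=e^{\sigma t}$ with $\sigma>0$. ∎

### A.6 Proof of Proposition 3.8

**Proof.** (1) *Growth on concave quadratics.* We claim that
$$p_N(-b)^2\le(8ML/b)^{1+200Nb/\ell}\qquad\text{for }0<b\le\ell/500.\tag{A.6}$$
Let $x_s=p_s(-b)$, so $x_0=1$, and fix $t\le N$. Partition $[1,\infty)$ at the points $2^j$, $j\ge0$, and at those $|x_s|$, $s\le t$, that exceed $1$. Define an even function $\psi$ by $\psi=0$ on $[-1,1]$ and
$$\psi'(x)=\frac{\ell D}{2\pi}\sin^2\frac{\pi(x-y)}D\quad\text{on each cell }[y,y+D].$$
Then $\psi\in C^2$, $|\psi''|\le\ell/2$, and $\psi$ increases by $\ell D^2/(4\pi)$ across a cell. Let $f=\psi-bx^2/2$. Since $f'(x_s)=-bx_s$ for $s\le t$, the run on $f$ from $1$ begins with $x_0,\dots,x_t$.

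Put $m=\lfloor\ell/(32\pi b)\rfloor-1\ge\ell/(200b)$. Call $j\ge0$ *crowded* if $|x_s|\in(2^j,2^{j+1})$ for more than $m$ indices $s\le t$. If $j$ is not crowded, then $[2^j,2^{j+1}]$ has at most $m+1$ cells. By Cauchy–Schwarz, $\psi$ increases across it by at least
$$\frac{\ell\,4^j}{4\pi(m+1)}\ge8b\,4^j .$$
This makes $f\ge0$ on $[2^{j+1},2^{j+2}]$.

Let $j^*$ be the largest crowded index, or $-1$ if there is none. Then $f\ge0$ for $|x|\ge2^{j^*+2}$, so $\inf f\ge-8b\,4^{j^*}$ and $f\in\mathcal W$. As $f(1)<0$, stability gives $x_t^2\le(8ML/b)4^{j^*}$.

Write $R_k=\max_{0\le s\le k}|x_s|$, with $R_k=1$ for $k<0$. A crowded interval contains some $|x_s|$ with $s\le t-m$, so $2^{j^*}\le R_{t-m}$. Therefore $R_t^2\le(8ML/b)R_{t-m}^2$ for all $t\le N$. Iterating this inequality proves (A.6).

(2) *Growth near the origin.* Let $\xi=1000\mu/\ell$. If $\xi>e^{-2}$, the proposition follows from Chebyshev's bound
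$$\epsilon_N\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N\ge e^{-N}.$$
So assume $\xi\le e^{-2}$. Put $\Lambda=\log(8M\kappa)\ge3$ and $q(\lambda)=\lambda p_N(\lambda)^2/(8ML)$.

Stability on $\lambda x^2/2$ gives $|q|\le1$ on $[0,L]$. By (A.6) and the inequality $b\log(8ML/b)\le\Lambda(b+\mu)$,
$$\log|q(\lambda)|\le200N\Lambda(|\lambda|+\mu)/\ell\qquad\text{for real }|\lambda|\le\ell/500 .$$
Thus $Q(z)=e^{-200N\Lambda\mu/\ell}q(\ell z/500)$ has degree at most $3N$ and satisfies $\log|Q(x)|\le N\Lambda|x|$ on $[-1,1]$. For real $|x|>1$, Chebyshev's growth bound gives
$$\log|Q(x)|\le N\Lambda+3N\log(2|x|)\le3N\Lambda\sqrt{|x|}.$$
With $\varepsilon=1/\log(1/\xi)\le1/2$, we conclude that $\log|Q(x)|\le3N\Lambda|x|^{1-\varepsilon}$ on all of $\mathbb R$.

In the upper half-plane, the function
$$\log|Q(z)|-3N\Lambda\,\frac{\operatorname{Re}\,(-\mathrm iz)^{1-\varepsilon}}{\sin(\pi\varepsilon/2)}$$
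is subharmonic, nonpositive on $\mathbb R$, and tends to $-\infty$ at infinity. By the maximum principle and conjugation symmetry, $\log|Q(z)|\le3N\Lambda|z|^{1-\varepsilon}/\varepsilon$ for all $z$. On $|z|=\xi$ the right side is at most $3eN\Lambda\xi\log\kappa$. In terms of $p_N$, this gives
$$2\log|p_N(\lambda)|\le\Gamma:=\Lambda\Big(1+10^4N\frac\mu\ell\log\kappa\Big)\qquad\text{for }|\lambda|=2\mu .$$

(3) *Comparison with $p_N(0)=1$.* Consider the disc $|\lambda|<2\mu$ slit along $[\mu,2\mu)$. Let $\varpi>0$ be the harmonic measure of the slit seen from $0$. By scaling, $\varpi$ is an absolute constant. The two-constants theorem [14, Section 4.3] bounds the subharmonic function $\log|p_N|$ at $0$ by the harmonic-measure average of its bounds on the slit and on the circle:
$$0=\log|p_N(0)|\le\varpi\log\epsilon_N+(1-\varpi)\Gamma/2 .$$
Hence $\log(1/\epsilon_N)\le\Gamma/(2\varpi)$, which proves the proposition. ∎
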